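# Recovery Thresholds for Exact Sequential Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm ADDCLUS of Hansen, Jaumard and Meyer repeatedly subtracts from a similarity matrix the weighted cluster that most reduces the sum of squares while keeping the residual nonnegative. We ask when it returns the clusters from which a noise-free matrix was built. Let each of $n\to\infty$ objects belong to each of $m=o(n)$ clusters independently with a fixed probability $p$, and let the weights lie in a fixed interval $[a,b]$, $a>0$. With high probability, all clusters and weights are recovered if $p<p^*=0.38789\ldots$ and $m\le(1-\varepsilon)\ln n/c(p)$. Here $p^*$ is a root of $2p^3-10p^2+p+1$ and $c(p)$ is explicit.

Both bounds are sharp. Recovery fails if $p<1/2$ and $m\ge(1+\varepsilon)\ln n/c(p)$. It also fails if $p>p^*$, provided the weights are equal and $m\ge3$, or are independent and uniform and $m\to\infty$. In these cases the algorithm needs at least a constant times $n$ clusters to reproduce the matrix. The main step is a weighted quadratic inequality of Erdős–Ko–Rado type.

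**Keywords:** additive clustering, exact recovery, intersecting families.

**Résumé**

Nous étudions quand l'algorithme ADDCLUS retrouve $m$ classes aléatoires de densité fixée $p$ sur $n$ objets, en l'absence de bruit et pour des poids dans un intervalle fixé $[a,b]$, $a>0$. Il y parvient avec une probabilité tendant vers 1 si $p<0{,}38789\ldots$ et $m\le(1-\varepsilon)\ln n/c(p)$. Aucune de ces deux constantes ne peut être améliorée.

**Mots clés:** classification additive, reconstruction exacte, familles intersectantes.

## 1 Introduction

In the additive clustering model of Shepard and Arabie [20], the similarity of two objects is the total weight of the clusters they share. Mirkin [18] fits this model one cluster at a time. Hansen, Jaumard and Meyer [13] solve each step exactly, in four variants. One of them, ADDCLUS, has no additive constant and keeps both the weights and the residual matrix nonnegative.

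These authors ran ADDCLUS on noise-free matrices built from random clusters. Following Tenenbaum [21], they used membership probability $1/2$ and weights in $[0.1,0.6]$. The planted clusters were found in all ten instances with 4 clusters and 20 objects, but in only two of the ten with 8 clusters and 40 objects. They attribute the failures to the greedy nature of the method. This raises a question which seems not to have been studied: for which densities, and for how many clusters, does the exact greedy method succeed?

We consider the following model. Fix $0<p<1$ and $0<a\le b$, and put $q=1-p$. Object $i\in[n]=\{1,\dots,n\}$ has a *profile* $X_i\subseteq[m]$, the events $k\in X_i$ being independent and of probability $p$. The planted clusters are $P_k=\{i:k\in X_i\}$, with weights $w_k\in[a,b]$. The similarities are

$$s_{ij}=w(X_i\cap X_j)\quad(i\ne j),\qquad\text{where } w(x)=\sum_{k\in x}w_k. \tag{1}$$

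Two constants govern the answer. The first is the unique root $p^*=0.38789\ldots$ in $(0,1)$ of

$$2p^3-10p^2+p+1=0.$$

For the second, let $D(\beta)=\beta\ln\frac\beta p+(1-\beta)\ln\frac{1-\beta}q$. If $p<1/2$, the convex function $D(\beta)-\beta\ln(1/q)$ is negative at $p$ and positive at 1. Let $\beta^*$ be its root in $(p,1)$, and put

$$c=c(p)=\beta^*\ln(1/q).$$

Several neighbouring problems have been studied. Feldmann, Issac and Rai [5] give a parameterized algorithm for partitioning a weighted graph into cliques. Kueng and Tropp [16] recover binary factors by semidefinite programming when the diagonal is known. For the unweighted graph of the positive $s_{ij}$, Nikoletseas, Raptopoulos and Spirakis [19] give conditions under which a largest clique is planted, and Göbel, Ruff and Schiller [10] give recovery algorithms. Largest intersecting subfamilies of random uniform set systems are treated in [2, 9, 12]. None of these works analyses the least-squares step, which trades the size of a cluster against its smallest and its mean similarity.

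The closest extremal result is that stars maximize the sum of squared degrees among intersecting families of $j$-subsets of an $m$-set, $m\ge2j$; see Huang [14] and the references there. In our problem, sets of all sizes, arbitrary weights and all intersection levels compete. Stars then cease to be always optimal at $p^*$, well before the Erdős–Ko–Rado value $1/2$.

In this paper we prove that, with probability tending to 1 as $n\to\infty$, ADDCLUS recovers the model when $p<p^*$ and $m\le(1-\varepsilon)\ln n/c(p)$. We also prove that neither constant can be improved. Section 2 recalls the algorithm. Section 3 solves the limit of the 1-cluster problem for $p<p^*$, and Section 4 transfers the solution to finitely many objects. Section 5 shows that, for $m=o(n)$, every other exact positive representation is long. The theorems are in Section 6, and Section 7 gives some comparisons. Elementary computations are collected in the Appendix.

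## 2 The sequential approach

A *cluster* is a set $C$ of at least two objects. Subtracting it with weight $\tau$ from a nonnegative matrix $S$ reduces the off-diagonal sum of squares by

$$\phi(C,\tau)=\tau\sum_{i,j\in C,\ i\ne j}(2s_{ij}-\tau).$$

The 1-cluster problem is

$$\max\ \phi(C,\tau)\qquad\text{s.t.}\quad 0\le\tau\le s_{ij}\ \text{ for all distinct } i,j\in C. \tag{2}$$

> **While** $S$ has a nonzero off-diagonal entry
> &emsp;Find an optimal solution $(C,\tau)$ of (2) and output it
> &emsp;$s_{ij}\leftarrow s_{ij}-\tau$ for all distinct $i,j\in C$
> **EndWhile**

Table 1: Algorithm ADDCLUS

For a feasible $\tau>0$, each term $\tau(2s_{ij}-\tau)$ is positive and increases with $\tau$. This gives the following.

**Observation 1** *If $S\neq0$ and $(C,\tau)$ is optimal, then $\tau$ is positive and equals the smallest similarity within $C$. No object can be added to $C$ without losing feasibility.*

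Each iteration therefore creates a zero inside its cluster, so the algorithm terminates and never repeats a cluster. We say that it *recovers the model* if its output is $(P_1,w_1),\dots,(P_m,w_m)$ in some order. All our results hold however ties are broken. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

## 3 The 1-cluster problem with infinitely many objects

### 3.1 Mathematical properties

Let $\mu_\theta$ be the law of a random subset of $[m]$ containing each element independently with probability $\theta$. Write $\mu=\mu_p$, $\rho=p/q$ and $W=\sum_kw_k$. For a nonempty family $F$ of subsets of $[m]$, put

$$d_k=\mu(\{x\in F:k\in x\}),\qquad \tau=\tau(F)=\min_{x,y\in F}w(x\cap y).$$

For fixed $m$, the value of $\phi/n^2$ at the cluster $\{i:X_i\in F\}$ with weight $\tau$ tends to

$$g(F)=\tau\Big(2\sum_kw_kd_k^2-\tau\mu(F)^2\Big). \tag{3}$$

The planted cluster $P_k$ corresponds to the *star* $\mathcal S_k=\{x:k\in x\}$, for which

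$$g(\mathcal S_k)=w_k\big(p^2w_k+2p^4(W-w_k)\big). \tag{4}$$

Take $m=3$ and unit weights, and let $H_2$ be the family of sets with at least two elements. Then $d_k=p^2(2-p)$ and $\mu(H_2)=p^2(3-2p)$, so

$$g(\mathcal S_1)-g(H_2)=p^2+4p^4-p^4(15-12p+2p^2)=p^2q\,(2p^3-10p^2+p+1). \tag{5}$$

Thus $H_2$ beats the stars when $p>p^*$. We shall show that no family does so when $p<p^*$, whatever $m$ and the weights.

A family is *$t$-intersecting* if any two members, distinct or not, share at least $t$ elements. It is *intersecting* if this holds for $t=1$. We use two known results.

* **Erdős, Ko and Rado [4].** If $2j\le\kappa$, an intersecting family of $j$-subsets of $[\kappa]$ has at most $\binom{\kappa-1}{j-1}$ members.
* **Ahlswede and Khachatrian [1], in weighted form [6].** Let $p<1/2$, and let $M(t)$ be the supremum of $\mu(F)$ over $t$-intersecting families on all finite ground sets. It is attained by one of the $t$-intersecting families $\{x:2|x\cap[\ell]|-\ell\ge t\}$. Moreover $M(1)=p$, and $M(2)=\max\{p^2,4p^3-3p^4\}$ if $p\le2/5$.

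As $\ell$ varies, $2|x\cap[\ell]|-\ell$ is a random walk which reaches 1 with probability $\rho$. Stopping it there shows that $M(t+1)\le\rho M(t)$. For $p\le0.39$ we have $\rho<0.64$ and $4p-3p^2<1.104$. Hence

$$tM(t)\le2M(2)\le2.208\,p^2\qquad(t\ge2,\ p\le0.39). \tag{6}$$

### 3.2 Solution

**Proposition 1** *Let $p<p^*$ and $1\le\kappa\le m$. Every intersecting family $F$ satisfies*

$$Q_\kappa(F):=2\sum_{k\le\kappa}d_k^2-\mu(F)^2\le p^2+2(\kappa-1)p^4, \tag{7}$$

*with strict inequality if $F$ is not a star.*

**Proof:**

We use induction on $\kappa$. All stars satisfy (7), and $\mathcal S_1$ does so with equality. It therefore suffices to show that every maximizer $F$ of $Q_\kappa$ is a star.

*Shifting.* For $i<j$, the shift of [4] replaces $j$ by $i$ in each member containing $j$ but not $i$, unless the resulting set is already a member. It preserves set sizes and the intersecting property. It also preserves $d_i+d_j$ and the other degrees, and the new $d_i$ is at least $\max\{d_i,d_j\}$. So $Q_\kappa$ does not decrease. If repeated shifts turn $F$ into a star, then $F$ contains a singleton and has measure $p$, so it was already a star. We may thus assume that $F$ is invariant under all shifts.

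*Reduction to $\kappa$ coordinates.* We adapt the exchange of generating sets used in [1]. Put $h(x)=2\sum_{k\in x\cap[\kappa]}d_k-\mu(F)$. Suppose we add ($\eta>0$) or remove ($\eta<0$) sets of total measure $|\eta|$, all with the same trace on $[\kappa]$ as $x$. Then $Q_\kappa$ changes by

$$2\eta h(x)+\eta^2\big(2|x\cap[\kappa]|-1\big). \tag{8}$$

Every member of $F$ meets $[\kappa]$, since otherwise its removal would lower $\mu(F)$ and leave $d_1,\dots,d_\kappa$ unchanged. By (8) with $\eta<0$, every member then has $h(x)>0$. By (8) with $\eta>0$, every set that has $h(x)>0$ and meets all members is itself a member. In particular $F$ is *increasing*, that is, closed under taking supersets.

Let $s$ be the last coordinate on which $F$ depends, and suppose $s>\kappa$. View $F$ as a family on $[s]$. Choose $x\subseteq[s-1]$ with $x\notin F$ and $x\cup\{s\}\in F$, and let $x'=[s-1]\setminus x$. As $h(x)=h(x\cup\{s\})>0$, some member $y$ is disjoint from $x$. Such a $y$ contains $s$. It also contains $x'$, for otherwise shifting $s$ to an element of $x'\setminus y$ would give a member disjoint from $x\cup\{s\}$. So $y=x'\cup\{s\}$. Also $x'\notin F$, so the roles of $x$ and $x'$ are symmetric.

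We may therefore replace $x'\cup\{s\}$ by $x$, or $x\cup\{s\}$ by $x'$, and keep an intersecting family. Let $v,v'$ be the measures of $x,x'$ as subsets of $[s-1]$. The first exchange increases $Q_\kappa$ by at least

$$2\big(qvh(x)-pv'h(x')\big)+2(qv)^2+2(pv')^2-(qv-pv')^2\ \ge\ 2\big(qvh(x)-pv'h(x')\big).$$

Likewise, the second increases it by at least $2(qv'h(x')-pvh(x))$. These two bounds have a positive sum, contradicting maximality.

Hence we may view $F$ as a family on $[\kappa]$. A set $x$ meeting all members has $\sum_{k\in x}d_k\ge\mu(F)$, so $h(x)>0$. Thus $F$ is a maximal intersecting family, and it contains exactly one set from each complementary pair.

Suppose now that $F$ is not a star. Then it has no singleton and $\kappa\ge3$. Also $d_k>p^2$ for every $k\le\kappa$, since otherwise the induction hypothesis for the other $\kappa-1$ coordinates would make (7) strict. In particular $F$ depends on all $\kappa$ coordinates, because an irrelevant one has $d_k=p\mu(F)\le p^2$. We show that (7) is strict in every case, which is a contradiction.

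For $\ell\ge2$, let $H_\ell$ consist of $\{2,\dots,\ell+1\}$ and of all subsets of $[\ell+1]$ containing 1 and another element. By (5) and Appendix I.1, (7) is strict for $H_{\kappa-1}$.

*Case $\kappa\le5$.* If the pairs in $F$ form a triangle, then $F=H_2$ up to relabelling. Otherwise they all pass through one point, say 1. For $\kappa=3$ or $4$ there are exactly three pairs, so $F=H_{\kappa-1}$.

For $\kappa=5$, $F$ is one of the families $F_j$, $0\le j\le4$, defined as follows. $F_0$ consists of the sets with at least three elements, and $F_j$ is obtained from it by exchanging $j$ pairs through 1 for their complements. Each exchange adds $p^2q^2(q-p)$ to the measure, $p^2q^3$ to the two degrees of the pair, and $-p^3q^2$ to the other three degrees. So $j\mapsto Q_5(F_j)$ has second difference

$$2p^4q^4\big(2(q^2-2pq+2p^2)-(q-p)^2\big)>0.$$

Its maximum is therefore at $F_4=H_4$ or at $F_0$. For $F_0$, (7) is strict by Appendix I.2.

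*Case $\kappa\ge6$.* For $1\le j<\kappa/2$, let $F$ have $\binom{\kappa-1}{j-1}-e_j$ members of size $j$. Then $e_j\ge0$ by [4], and $e_1=1$. If $e_2=0$, the $\kappa-1$ pairs pass through one point and $F=H_{\kappa-1}$. So assume $e_2\ge1$.

Compared with a star, $F$ has $e_j$ fewer sets of size $j$ and $e_j$ more of size $\kappa-j$. Therefore

$$\Delta:=p-\mu(F)=q^\kappa\sum_je_j(\rho^j-\rho^{\kappa-j})>0,$$

$$T:=pq-\sum_{k\le\kappa}(d_k-p^2)=q^\kappa\sum_je_j\big(j\rho^j-(\kappa-j)\rho^{\kappa-j}\big).$$

Let $\psi(j)=(j-0.3)\rho^j$. Since $\rho<0.64$, this sequence decreases from $j=3$ on, and $\psi(2)>\psi(4)$. Moreover

$$\psi(1)+\psi(2)-\psi(4)-\psi(5)=\rho(0.7+1.7\rho-3.7\rho^3-4.7\rho^4)>0,$$

because the bracket is concave and is positive at $0$ and at $0.64$. It follows that $T-0.3\Delta=q^\kappa\sum_je_j(\psi(j)-\psi(\kappa-j))\ge0$. Using $p^2<d_k\le p-\Delta$, we obtain

$$\begin{aligned}Q_\kappa(F)-2\kappa p^4&=2\sum_{k\le\kappa}(d_k+p^2)(d_k-p^2)-(p-\Delta)^2\\&\le2(p+p^2-\Delta)(pq-0.3\Delta)-(p-\Delta)^2\\&=p^2-2p^4-p(0.6-1.4p)\Delta-0.4\Delta^2\ <\ p^2-2p^4.\qquad ■\end{aligned}$$

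**Proposition 2** *Let $p<p^*$. For every $m$, all positive weights and every nonempty family $F$ other than a star, $g(F)<\max_kg(\mathcal S_k)$.*

**Proof:**

Normalize so that $w_1=1$ is the largest weight. Then $g(\mathcal S_1)=2p^4W+p^2-2p^4$. Write $\mu$ for $\mu(F)$ and $\Sigma=\sum_kw_kd_k^2$. We may assume $\tau>0$, so that $F$ is intersecting and $\mu\le p$.

Suppose first that $\tau\le1$. If $\Sigma<\mu^2$, then $g(F)<\tau(2-\tau)\mu^2\le p^2\le g(\mathcal S_1)$. Otherwise the expression (3) is nondecreasing in $\tau$ on $[0,1]$, so $g(F)\le2\Sigma-\mu^2$. Let $I=\{1\}\cup\{k:d_k>p^2\}$. Proposition 1, applied to the coordinates in $I$, gives

$$g(F)\le2p^4W+2\sum_{k\in I}(d_k^2-p^4)-\mu^2<g(\mathcal S_1).$$

Suppose now that $\tau>1$. Then $F$ is $\lceil\tau\rceil$-intersecting. Put $\nu=\mu/p$ and $z=\tau\nu$. By (6), $\nu\le1.104p$ and $z\le2.208p$, so $z\nu<1$. Apply $(x+y)^2\le x^2/\lambda+y^2/(1-\lambda)$ with $x=p\mu$, $y=d_k-p\mu$ and $\lambda=z\nu$. This gives

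$$\tau d_k^2\le p^4+\frac{\tau(d_k-p\mu)^2}{1-z\nu}.$$

Bessel's inequality for the indicator of $F$ gives $\sum_k(d_k-p\mu)^2\le pq\mu(1-\mu)$. Hence

$$g(F)\le2p^4W+p^2\Big(\frac{2qz(1-p\nu)}{1-z\nu}-z^2\Big).$$

By Appendix I.3, the bracket is less than $1-2p^2$. ■

## 4 The 1-cluster problem with finitely many objects

Throughout this section, $p<p^*$ and $m\le(1-\varepsilon)\ln n/c$ for a fixed $\varepsilon>0$. Constants may depend on $p,a,b,\varepsilon$, and $n$ is large.

After some correct iterations, the residual matrix $S_R$ is the matrix (1) of the set $R$ of remaining clusters. Since $R$ depends on the data, we treat all nonempty $R\subseteq[m]$ at once. When $R$ is given, we identify it with $[r]$, write $X_i$ for $X_i\cap R$, and put $W=w(R)$.

There are two steps. We first show that, for large $r$, an optimal cluster is close to a planted one. We then show that admitting outside objects forces out too many inside objects to be profitable.

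### 4.1 Mathematical properties

For a family $\Gamma$, let $N(\Gamma)=|\{i:X_i\in\Gamma\}|$.

**Observation 2**

(a) *For a fixed family $\Gamma$, we have $|N(\Gamma)/n-\mu(\Gamma)|\le n^{-1/3}$ with probability $1-n^{-\omega(1)}$.*

(b) *Let a rule assign to each $B\subseteq[n]$ a family $\Gamma_B$ depending only on $(X_i)_{i\in B}$. With probability $1-n^{-\omega(1)}$, all $B$ satisfy*

$$\tfrac12n\mu(\Gamma_B)-(|B|+1)\ln^2n\le N(\Gamma_B)\le2n\mu(\Gamma_B)+(|B|+1)\ln^2n.$$

(c) *There is a constant $\delta>0$ such that, w.h.p., the full profiles satisfy*

$$\max\{\beta^*m,|X_1|,\dots,|X_n|\}\ln(1/q)\le(1-5\delta)\ln n.$$

**Proof:**

Part (a) is Hoeffding's inequality.

For (b), condition on $(X_i)_{i\in B}$. Then $N(\Gamma_B)$ is within $|B|$ of a binomial variable $Y$ with parameters $n$ and $\mu(\Gamma_B)$. Markov's inequality for $e^{\pm Y}$ bounds both $\Pr(Y>2\mathbb EY+s)$ and $\Pr(Y<\frac12\mathbb EY-s)$ by $e^{-s}$. The total failure probability is at most $\sum_{j\ge0}2n^je^{j-(j+1)\ln^2n}$.

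For (c), we may decrease $\varepsilon$ so that $\beta_1=\beta^*/(1-\varepsilon)<1$. Then $c_1:=c/(1-\varepsilon)=\beta_1\ln(1/q)<D(\beta_1)$. Choose $\beta\in(\beta^*,\beta_1)$ with $D(\beta)>c_1$, and let $m_1=\lfloor\ln n/c_1\rfloor\ge m$. By Chernoff's bound, some $|X_i|$ exceeds $\beta m_1$ with probability at most $ne^{-m_1D(\beta)}\to0$. Finally, $\beta m_1\ln(1/q)\le(\beta/\beta_1)\ln n$. ■

Since $2^m=n^{O(1)}$, we shall apply (a) and (b) only polynomially many times, even over all $R$. We assume from now on that all these events hold, together with (c). In particular, (a) holds for all families depending on a bounded number of coordinates.

Put $\Psi(\beta,\lambda)=\beta\ln(1/q)+(1-\beta)D(\lambda)$. Up to a factor polynomial in $r$, $e^{-r\Psi(\beta,\lambda)}$ is the probability that a profile avoids a given set of size $\beta r$ and contains a fraction $\lambda$ of its complement. The next result is proved in Appendix II.

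**Proposition 3** *There is a continuous function $\lambda:[p,1]\to[p,\rho]$ with $\lambda(p)=\rho$ such that*

$$D\big((1-\beta)\lambda(\beta)\big)\le D(\beta),\qquad\Psi(\beta,\lambda(\beta))\le\max\{\beta,\beta^*\}\ln(1/q).$$

For $\pi\in(1/2,q]$, put $\lambda_0=(1-\pi)/q$. Let $Z(x)$ be the random superset of $x$ which omits each element outside $x$ independently with probability $\lambda_0$. If $x$ has law $\mu$, then $Z(x)$ has law $\mu_\pi$.

For fixed $x$, consider $\ln\big(\Pr(Z(x)=z)/\mu_\pi(z)\big)$ evaluated at $z=Z(x)$. It is a sum of $r$ independent bounded terms, with mean

$$|x|\ln\frac1\pi+(r-|x|)\Big(\lambda_0\ln\frac1q+(1-\lambda_0)\ln\frac{1-\lambda_0}\pi\Big).$$

At $\pi=q$ this mean is $r\Psi(|x|/r,\rho)$. The function $\Psi(\cdot,\rho)$ is nondecreasing because $D(\rho)\le\ln(1/q)$, and $\Psi(p,\rho)\le c$ by Proposition 3. By continuity, we can fix $\pi<q$ and $0<\xi<\frac12-p$ so that the mean is at most $(1+\delta)cr\le(1-4\delta)\ln n$ whenever $|x|\le(p+\xi)r$.

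Call such profiles, and their objects, *light*, and call the others *heavy*. For light $x$, Chebyshev's inequality shows that, with probability $1-O(1/\ln n)$, the value $z$ taken by $Z(x)$ satisfies

$$\Pr(Z(x)=z)\le n^{1-2\delta}\mu_\pi(z). \tag{9}$$

The number of heavy objects is at most $n(e^{-2\xi^2r}+n^{-1/3})$.

For $B\subseteq[n]$, let $F_B$ be the family of sets containing some $X_i$ with $i\in B$. The next result uses the fingerprint idea of Kleitman and Winston [15], which was applied to intersecting families in [9].

**Proposition 4** *There is $\zeta=\zeta(n)\to0$ with the following property. Put $\Lambda_B=\{x:\Pr(Z(x)\in F_B)\ge1-\zeta\}$. Every set $O$ of light objects has a subset $B$ such that $|B|\le n^{1-\delta}\mu_\pi(F_B)$ and $X_i\in\Lambda_B$ for all $i\in O$.*

**Proof:**

Let $B\subseteq O$ maximize $\mu_\pi(F_B)-n^{\delta-1}|B|$. Comparison with the empty set gives the bound on $|B|$. For $i\in O$, comparison with $B\cup\{i\}$ shows that the supersets of $X_i$ outside $F_B$ have $\mu_\pi$-measure at most $n^{\delta-1}$. By (9), $\Pr(Z(X_i)\notin F_B)\le n^{-\delta}+O(1/\ln n)$. ■

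A *cell* on $J\subseteq[r]$ is a family $\mathcal C=\{x:x\cap J=u\}$. For $x\in\mathcal C$, the event $Z(x)\in\mathcal C$ has probability at least $\lambda_0^{|J|}$, which exceeds $2\zeta$ if $|J|$ is bounded. Given this event, $Z(x)\in F_B$ has probability at least $1/2$ for each $x\in\Lambda_B\cap\mathcal C$. Averaging over $x\in\mathcal C$ gives

$$\mu(\Lambda_B\mid\mathcal C)\le2\mu_\pi(F_B\mid\mathcal C)\qquad(|J|\text{ bounded}). \tag{10}$$

We also need the following consequence of Friedgut's junta theorem. The argument is that of Dinur and Friedgut [3]; see also Lifshitz [17], where such arguments are combined with regularity.

**Observation 3** *Given $0<\theta<\theta'<1$ and $0<\gamma<1$, there is $L_0$ such that every increasing family $H$ with $\mu_{\theta'}(H)\le1/2$ has $\mu_\theta(H\mid\mathcal C)\le\gamma$ for some cell $\mathcal C$ on at most $L_0$ coordinates.*

Indeed, by Russo's formula [11], the total influence of $H$ is at most $1/(\theta'-\theta)$ at some $\theta''\in[\theta,\theta']$. By [7], $H$ then differs in $\mu_{\theta''}$-measure by at most $\gamma/4$ from a family depending on boundedly many coordinates. The cells outside that family have total measure at least $1/4$, so $H$ has $\mu_{\theta''}$-density at most $\gamma$ in one of them. Its $\mu_\theta$-density there is no larger.

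### 4.2 Bounds on feasible clusters

Call a cluster *$t$-intersecting* if the family of its profiles is.

**Proposition 5** *There is a constant $K$ such that every $t$-intersecting cluster $C$, $t\ge1$, has $t|C|\le Kn$. Moreover, for each fixed $\eta>0$ there are $r_0$ and $L$ such that, if $r\ge r_0$, all but $\eta n$ objects of $C$ have their profile in a $t$-intersecting family $\mathcal J$ depending on at most $L$ coordinates.*

**Proof:**

Apply Proposition 4 to the light objects of $C$. Put

$$G_B=\{y:|y\cap X_i|\ge t\text{ for all }i\in B\},\qquad\Gamma_B=\Lambda_B\cap G_B.$$

All light objects of $C$ have their profile in $\Gamma_B$.

*First assertion.* Let $f(z)$ be the minimum of $t$ and of the numbers $|X_i\setminus z|$, $i\in B$. For $\pi\le\theta\le q$, monotonicity and (10) with $J=\emptyset$ give

$$\mu_\theta(f=0)\ge\mu_\pi(F_B)\ge\tfrac12\mu(\Gamma_B),\qquad\mu_\theta(f=t)=\mu_{1-\theta}(G_B)\ge\mu(\Gamma_B).$$

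So $\operatorname{Var}_\theta f\ge t^2\mu(\Gamma_B)/4$. Adding an element to $z$ lowers $f$ by 0 or 1, so the Efron–Stein inequality gives $\operatorname{Var}_\theta f\le-\frac14\frac d{d\theta}\mathbb E_\theta f$. Integrating over $[\pi,q]$ yields $t\mu(\Gamma_B)\le1/(q-\pi)$. The assertion now follows from Observation 2(b), the bound on heavy objects, and $t\le r=O(\ln n)$.

*Second assertion.* We may assume $\eta<1$. Put $\gamma=\eta/6$, $\pi'=(\pi+q)/2$ and $p'=1-\pi'>p$. Take $L_0$ from Observation 3, with accuracy $\gamma/4$, for both pairs $(\pi,\pi')$ and $(p,p')$. Call a cell *dense* if $\Gamma_B$ has $\mu$-density at least $\gamma$ in it. Call a dense cell *irregular* if fixing at most $L_0$ further coordinates can bring this density down to $\gamma/2$ or less.

Start with $J=\emptyset$. While the irregular cells on $J$ have total measure above $\gamma$, add to $J$ a set of witnessing coordinates for each of them. Each round adds at most $2^{|J|}L_0$ coordinates and raises the mean squared density by at least $p^{L_0}\gamma^3/4$. So the process stops with $|J|$ at most a constant $L$.

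Let $\mathcal J$ be the union of the dense cells on $J$ that are not irregular. Then $\mu(\Gamma_B\setminus\mathcal J)\le2\gamma$. With a fixed rule for choosing witnesses, $\mathcal J$ depends only on $t$ and $(X_i)_{i\in B}$. By Observation 2(b), at most $5\gamma n$ light objects of $C$ have their profile outside $\mathcal J$. For large $r_0$ there are at most $\gamma n$ heavy objects.

It remains to show that $\mathcal J$ is $t$-intersecting. In each of its cells, $F_B$ has $\mu_{\pi'}$-density above $1/2$ and $G_B$ has $\mu_{p'}$-density above $1/2$. Otherwise Observation 3, together with (10) or with $\Gamma_B\subseteq G_B$, would make the cell irregular. Let $u,u'\subseteq J$ define two cells of $\mathcal J$. Draw $z\subseteq[r]\setminus J$ from $\mu_{\pi'}$, so that its complement $\bar z$ in $[r]\setminus J$ has law $\mu_{p'}$. With positive probability, $u\cup z\in F_B$ and $u'\cup\bar z\in G_B$. These two sets then share at least $t$ elements, so $|u\cap u'|\ge t$. ■

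**Proposition 6** *For every constant $A$ there are $\eta>0$ and $r_0$ with the following property. Let $r\ge r_0$, $k\in R$ and $O\subseteq[n]\setminus P_k$, with $|O|\le\eta n$. Let $V$ be the set of objects of $P_k$ whose profile is disjoint from that of some object of $O$. Then $\sum_{i\in V}|X_i|\ge Ar|O|$.*

**Proof:**

We may assume $O\ne\emptyset$.

*At least half of $O$ is light.* Apply Proposition 4 to the light part, and put $h=\mu_\pi(F_B)$. Then $B\ne\emptyset$, so $(|B|+1)\ln^2n=o(hn)$. By (10) and Observation 2(b), $|O|/2\le N(\Lambda_B)\le5hn$.

The sets disjoint from some $X_i$, $i\in B$, have measure $\mu_q(F_B)$. For an increasing family $H$, the ratio $\ln\mu_\theta(H)/\ln\theta$ is nonincreasing in $\theta$ [11, Theorem 2.38]. Hence $\mu_q(F_B)\ge h^\sigma$, where $\sigma=\ln q/\ln\pi<1$.

Let $\Gamma'_B$ consist of those of these sets that contain $k$ and have at least $pr/4$ elements. Given $y\cap X_i=\emptyset$, this extra condition on $y$ has probability at least $p/2$ for large $r$, since $k\notin X_i$ and $|X_i|\le r/2$. By Harris's inequality [11], the same bound holds if we also condition on $y$ meeting every $X_j$ with $j\in B$, $j<i$. Summing over the first $i\in B$ whose profile is avoided gives $\mu(\Gamma'_B)\ge ph^\sigma/2$. Therefore $N(\Gamma'_B)\ge pnh^\sigma/5$, and

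$$\sum_{i\in V}|X_i|\ge\frac{p^2rn}{20}\Big(\frac{|O|}{10n}\Big)^\sigma.$$

This is at least $Ar|O|$ if $\eta$ is small enough.

*At least half of $O$ is heavy.* Then some $O'\subseteq O$ with $|O'|\ge|O|/(2r)$ has all its profiles of one size $u=\beta r$, where $p+\xi<\beta<1$.

Put $\lambda=\lambda(\beta)+\gamma$ and $\alpha=(1-\beta)\lambda$. By Proposition 3 and Observation 2(c), we can choose the constant $\gamma>0$ so small that $\lambda<1$, $\alpha<p$ and $r\Psi(\beta,\lambda)\le(1-4\delta)\ln n$. The function $D$ is strictly decreasing on $[0,p]$, and $D(0)<D(1)$. So $D(\beta)-D(\alpha)$ is positive for every $\beta\in[p+\xi,1]$. By continuity it is at least a constant $\gamma'>0$.

Let $v=\lceil\alpha r\rceil$, so that $1\le v\le r-u$. Put

$$A_1=\binom{r-u-1}{v-1}p^vq^{r-v},\qquad A_2=\binom{r-v}up^uq^{r-u}.$$

Here $A_1$ is the measure of the $v$-sets that contain $k$ and avoid a given profile from $O'$, and $A_2$ is the measure of the $u$-sets that avoid a given $v$-set. Stirling's formula and the identity $\binom ru\binom{r-u}v=\binom rv\binom{r-v}u$ give

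$$nA_1\ge nr^{-O(1)}e^{-r\Psi(\beta,\lambda)}\ge n^{3\delta},\qquad A_1/A_2\ge r^{-O(1)}e^{\gamma'r}.$$

Count the pairs with disjoint profiles formed by an object of $O'$ and an object of $P_k$ whose profile has size $v$. By Observation 2(b) with $B=\emptyset$, each object of $O'$ is in at least $nA_1/3$ pairs, and each object of $P_k$ is in at most $2nA_2+\ln^2n$. For large $r_0$ it follows that $|V|\ge r^3|O'|\ge Ar|O|$. This suffices, since profiles of objects in $V$ are nonempty. ■

### 4.3 Solution

**Proposition 7** *W.h.p., for every nonempty $R\subseteq[m]$ and all weights in $[a,b]$, every optimal solution of (2) for $S_R$ is $(P_k,w_k)$ for some $k\in R$.*

**Proof:**

Normalize so that $w_1=1$ is the largest weight in $R$. All weights in $R$ then lie in $[a/b,1]$. We choose a small constant $\eta>0$ and then a large constant $r_0$. Let $(C,\tau)$ be optimal.

*Case $r\ge r_0$.* Let $t$ be the smallest value of $|X_i\cap X_j|$ in $C$, so that $t\ge\tau>0$. Put $\nu=|C|/n$ and $\hat d_k=|C\cap P_k|/n$. Comparison with the feasible solution $(P_1,1)$ gives

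$$2t\sum_kw_k\hat d_k^2\ \ge\ \phi(C,\tau)/n^2\ \ge\ g(\mathcal S_1)-o(1)\ \ge\ 2p^4W.$$

The vectors $(\mathbf 1_{P_k}-p\mathbf 1)/\sqrt n$ have a Gram matrix within $O(n^{-1/3})$ of $pqI$ in each entry, so its norm is at most 1. Hence $\sum_k(\hat d_k-p\nu)^2\le\nu$. The triangle inequality now gives $p^2\sqrt W\le\sqrt t\,(p\nu\sqrt W+\sqrt\nu)$. Since $t\nu\le K$ and $W\ge ar_0/b$, we obtain

$$\sqrt t\,\nu\ge p-\eta,\qquad\text{and consequently}\qquad\sqrt t\le2K/p.$$

By Proposition 5, $\nu\le\mu(\mathcal J)+2\eta\le M(t)+2\eta$. If $t\ge2$, then (6) gives $\sqrt t\,\nu\le0.61p+4K\eta/p$, a contradiction for small $\eta$. So $t=1$ and $\mu(\mathcal J)\ge p-3\eta$.

Friedgut's stability theorem [8] states that, for fixed $p<1/2$, an intersecting family of measure at least $p-\gamma$ differs from some star in measure $O(\gamma)$. Thus, for some $k$, the set $O=C\setminus P_k$ has $O(\eta n)$ objects, and $|C\cap P_k|\ge(p-O(\eta))n$.

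This last number exceeds $(M(2)+2\eta)n$, so $C\cap P_k$ is not 2-intersecting, by Proposition 5. Two of its objects therefore have similarity exactly $w_k$. Hence $\tau\le w_k$, and $(P_k,\tau)$ is feasible.

Compare $(C,\tau)$ with $(P_k,\tau)$. Removing $O$ from $C$ lowers $\phi$ by at most $4\tau rn|O|$. The set $V$ of Proposition 6 is disjoint from $C$. Each $P_l\cap P_k$ has more than $p^2n/2+1$ objects, so adding $P_k\setminus C$ then raises $\phi$ by at least

$$\tau\sum_{i\in V}\ \sum_{j\in P_k\setminus\{i\}}s_{ij}\ \ge\ \frac{\tau ap^2n}{2b}\sum_{i\in V}|X_i|.$$

With $A=9b/(ap^2)$ in Proposition 6, this is at least $4.5\,\tau rn|O|$. Optimality forces $O=\emptyset$. By Observation 1, $C=P_k$ and $\tau=w_k$.

*Case $r<r_0$.* Every profile $x$ occurs $(\mu(x)+o(1))n$ times. An object with the same profile as a member of $C$ can be added to $C$ without losing feasibility. By Observation 1, $C=\{i:X_i\in F\}$ and $\tau=\tau(F)$ for some family $F$. Thus $\phi(C,\tau)/n^2=g(F)+o(1)$, uniformly in $R$ and in the weights.

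There are finitely many families on fewer than $r_0$ points, and $g$ is continuous on the compact set of weights. By Proposition 2, every non-star falls short of the best star by at least a positive constant. So $F$ is a star. ■

## 5 Length of the other representations

A *positive representation* of $S$ is a list of distinct clusters $C_1,\dots,C_{m'}$ with weights $v_l>0$ such that $S$ equals $\sum_lv_l\mathbf 1_{C_l}\mathbf 1_{C_l}^t$ off the diagonal. The output of ADDCLUS is one. As in [16], the proof below rests on the scarcity of binary vectors in the planted span. Here we must also allow for the unknown diagonal.

**Proposition 8** *Fix $0<p<1$, and let $m=o(n)$. W.h.p., for all positive weights, every positive representation of (1) other than the planted one has at least $(\min\{p,q\}^2-o(1))n$ clusters.*

**Proof:**

Put $\chi=\min\{p,q\}^2$. A nonzero multilinear polynomial of degree at most 2 on $\{0,1\}^m$ is nonzero with $\mu$-probability at least $\chi$. To see this, fix all variables outside a monomial of top degree.

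Apply this to a linear form $\ell$ and to $\ell(\ell-1)$. The latter vanishes on the whole cube only if $\ell$ is zero or a coordinate. The zero sets of these functions form a class of Vapnik–Chervonenkis dimension $O(m)=o(n)$. By [22], w.h.p. their frequencies among the profiles are all within $o(1)$ of their measures.

Consequently, if $U\subseteq[n]$ omits fewer than $(\chi-o(1))n$ objects, the restrictions to $U$ of the vectors $\mathbf 1_{P_k}$ are linearly independent. They are also the only nonzero 0-1 vectors in their span.

Given a positive representation, the matrix

$$\sum_lv_l\mathbf 1_{C_l}\mathbf 1_{C_l}^t-\sum_kw_k\mathbf 1_{P_k}\mathbf 1_{P_k}^t$$

is diagonal and has rank at most $m+m'$. Let $U$ index its zero diagonal entries. If $m'<(\chi-o(1))n$, the previous paragraph applies to $U$.

On $U\times U$ the two positive semidefinite sums are equal, so they have the same range. Hence each $C_l\cap U$ is empty or equal to some $P_k\cap U$. Let $I_k=\{l:C_l\cap U=P_k\cap U\}$. Comparing row $i$ of the two sums on the columns in $U$, and using linear independence, we get

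$$\sum_{l\in I_k}v_l\mathbf 1_{C_l}(i)=w_k\mathbf 1_{P_k}(i)\qquad\text{for all }i\in[n].$$

Taking $i\in P_k\cap U$ gives $\sum_{l\in I_k}v_l=w_k$. The identity then forces $C_l=P_k$ for $l\in I_k$. These clusters already account for $S$, so there are no others. ■

## 6 Recovery

Recall that $p$, $a$ and $b$ are fixed. We also fix $\varepsilon>0$.

**Theorem 1** *Let $p<p^*$ and $m\le(1-\varepsilon)\ln n/c(p)$. Then w.h.p. ADDCLUS recovers the model, simultaneously for all weights in $[a,b]$.*

**Proof:**

By Proposition 7, each iteration applied to $S_R$ outputs a pair $(P_k,w_k)$ with $k\in R$ and leaves $S_{R\setminus\{k\}}$. The result follows by induction, starting from $R=[m]$. ■

**Theorem 2** *Let $m=o(n)$, and assume one of the following:*

(i) *$p<1/2$, $m\ge(1+\varepsilon)\ln n/c(p)$, and the weights lie in $[a,b]$;*

(ii) *$p>p^*$, $m\ge3$, and the weights are equal;*

(iii) *$p>p^*$, $m\to\infty$, and the weights are independent and uniform on $[a,b]$.*

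*Then w.h.p. ADDCLUS does not recover the model, and it outputs at least $(\min\{p,q\}^2-o(1))n$ clusters before the residual vanishes.*

**Proof:**

By Proposition 8, it suffices to show that recovery fails.

In case (i), we show that every planted cluster can be enlarged. Hamm and Kahn [12] discuss the analogous obstruction for random hypergraphs. Put $c_2=c/(1+\varepsilon)$ and $m_2=\lceil\ln n/c_2\rceil\le m$. Let $\beta_2\in(p,\beta^*)$ solve $D(\beta_2)=c_2$, so that $\beta_2\ln(1/q)>c_2$. For $\beta$ slightly below $\beta_2$,

$$D(\beta)<c_2,\qquad D(\beta)+\beta\ln(1/q)>2c_2.$$

Call object $i$ *large* if $|X_i\cap[m_2]|=\lceil\beta m_2\rceil$. For each $k$, an object is large and outside $P_k$ with probability $n^{-D(\beta)/c_2+o(1)}$. So w.h.p. every $P_k$ misses a large object. The expected number of pairs $i\neq j$ with $i$ large and $|X_i\cap X_j|<b/a$ is at most

$$n^{2-(D(\beta)+\beta\ln(1/q))/c_2+o(1)}\to0.$$

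Hence w.h.p. every large object has similarity at least $b$ with every other object. By Observation 1, no $(P_k,w_k)$ is optimal at the first iteration.

In cases (ii) and (iii), Hoeffding's inequality shows that w.h.p. all families depending on at most three coordinates have frequency within $n^{-1/3}$ of their measure. Suppose that the model is recovered.

We claim that the last three clusters removed have weights within $o(1)$ of each other. This is trivial in case (ii). In case (iii), the value of $\phi(P_k,w_k)/n^2$ for $S_R$ is $g(\mathcal S_k)+o(W)$, uniformly in $R$, where $W=w(R)$. For $k,l\in R$ with $w_l>w_k$, (4) gives

$$g(\mathcal S_l)-g(\mathcal S_k)=(w_l-w_k)\big(2p^4(W-w_k-w_l)+p^2(w_k+w_l)\big)\ge p^4W(w_l-w_k).$$

So each cluster removed has weight within $o(1)$ of the largest remaining weight. W.h.p. the three smallest weights are $a+o(1)$. Either these belong to the last three clusters, or one of them is removed earlier. In both cases the last three weights are $a+o(1)$, which proves the claim.

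When three clusters remain, consider the objects lying in at least two of them. They form a feasible cluster with the smallest of the three weights. By (5), this cluster has a strictly larger value of $\phi$ than each of the three planted ones, a contradiction. ■

## 7 Numerical values and comparisons

### 7.1 Values of the threshold

By Theorems 1 and 2, for $p<p^*$ the number of clusters that ADDCLUS can recover is asymptotic to $\ln n/c(p)$. Table 2 gives some values.

| $p$ | 0.10 | 0.20 | 0.30 | 0.35 |
|---|---|---|---|---|
| $\beta^*$ | 0.159 | 0.378 | 0.623 | 0.742 |
| $1/c(p)$ | 59.7 | 11.8 | 4.50 | 3.13 |

Table 2: Coefficient of $\ln n$ in the recovery threshold

The density $p=1/2$ used in [13] lies above $p^*$. At that density, with three unit weights, $g(H_2)=19/32$ and $g(\mathcal S_k)=1/2$. By Theorem 2(iii), adding objects does not restore recovery when the number of clusters is large. This agrees with the direction of the experiments in [13]. Our results are asymptotic, however, and our model omits the rejection of degenerate instances used there. They do not predict the success rates for 20 or 40 objects.

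### 7.2 The three other algorithms

The other algorithms of [13] allow a negative residual. They are ADDCLUS-U (signed weights), ADDCLUS-UC (signed weights and an additive constant) and ADDCLUS-C (positive weights and an additive constant). Theorem 1 has no analogue for them at any fixed density.

**Proposition 9** *Given $p,a,b$, there is $m_0$ with the following property. For fixed $m\ge m_0$ and fixed weights in $[a,b]$, w.h.p. the first cluster chosen by each of these three algorithms is not a planted one.*

**Proof:**

Consider the cluster defined by a family $F$ of measure $\mu$. By formulas (9) and (22) of [13], its criterion divided by $n^2$ tends to

$$\frac{\big(\sum_kw_kd_k^2\big)^2}{\mu^2}\quad\text{without a constant},\qquad\frac{\big(\sum_kw_k(d_k^2-p^2\mu^2)\big)^2}{\mu^2(1-\mu^2)}\quad\text{with a constant}.$$

The first expression is at most $p^2(b+p^2W)^2$ for a star. For the family of all sets it equals $p^4W^2$, which is larger once $W>b/(pq)$.

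The second expression is at most $b^2$ for a star. For $F=\{x:w(x)>pW\}$ and a random profile $X$,

$$\sum_kw_k(d_k^2-p^2\mu^2)\ge2p\mu\sum_kw_k(d_k-p\mu)=2p\mu\,\mathbb E(w(X)-pW)_+.$$

This cluster thus has a positive fitted weight and a limiting criterion of at least $4p^2\big(\mathbb E(w(X)-pW)_+\big)^2$. By the central limit theorem, this bound tends to infinity with $m$, uniformly in the weights. ■

The constraint on the residual was introduced in [13] to ensure convergence. In the present model it also allows an unbounded number of clusters to be recovered.

## Appendix

## I Three elementary inequalities

### I.1 The families $H_\ell$

Let $\ell\ge3$, $p\le0.4$ and $v=qp^\ell$. For $H_\ell$ we have $d_1=p(1-q^\ell)$, $d_k=p^2+v$ for $2\le k\le\ell+1$, and $\mu(H_\ell)=d_1+v$. Therefore

$$\frac{p^2+2\ell p^4-Q_{\ell+1}(H_\ell)}{p^2v}=\rho^{1-\ell}\,\frac{2-q^\ell}p+\frac{2(1-q^\ell)}p-4\ell-(2\ell-1)qp^{\ell-2}.$$

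The right-hand side decreases with $p$, because $(1-q^\ell)/p=1+q+\dots+q^{\ell-1}$ decreases, while $\rho$ and $qp^{\ell-2}$ increase. It thus suffices to take $p=0.4$. For $\ell=3$ the value is $10.035+3.92-12-1.2>0$. For $\ell\ge4$ it exceeds $4.6\,(1.5)^{\ell-1}+3-4\ell>0$.

### I.2 The family $F_0$

For the sets of size at least 3 in $[5]$, all degrees equal $d=p^3(6-8p+3p^2)$, and the measure is $\mu=p^3(10-15p+6p^2)$. On $[0,0.4]$ we have $\mu-1.5d=p^3(1-3p+1.5p^2)\ge0$. Also $d/p^2$ increases there to $1.312$. Hence

$$Q_5(F_0)\le7.75\,d^2<13.4\,p^4<14.25\,p^4\le p^2+8p^4.$$

### I.3 The inequality in Proposition 2

Let $p\le0.39$, $\nu_0=1.104p$, $0<\nu\le\nu_0$ and $0<z\le2\nu_0$. We show that

$$\frac{2qz(1-p\nu)}{1-z\nu}-z^2<1-2p^2.$$

If $z\le p$, the left-hand side is at most $2qz-z^2\le q^2<1-2p^2$. If $z>p$, it increases with $\nu$, so it suffices to prove

$$2q(1-p\nu_0)<(1-z\nu_0)\Big(\frac{1-2p^2}z+z\Big).$$

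The derivative of the right-hand side in $z$ is at most $1-z^2-(1-2p^2)/z^2$. This is negative, since $z^2(1-z^2)\le1/4$. We may thus take $z=2\nu_0$, and the inequality becomes

$$4q\nu_0(1-p\nu_0)<(1-2\nu_0^2)(1-2p^2+4\nu_0^2).$$

The left-hand side is at most $4.416\,pq(1-p^2)$. This bound increases while $1-p-4p^2>0$, hence on $[0,0.39]$, and it is below $0.891$ at $0.39$. The right-hand side is a concave function of $p^2$. It equals 1 at $p=0$ and exceeds $0.904$ at $p=0.39$, which proves the inequality.

## II Proof of Proposition 3

For $p\le\beta<1$, let $\alpha=\alpha(\beta)$ be the least nonnegative number with $D(\alpha)\le D(\beta)$. Put $\lambda(\beta)=\max\{p,\alpha/(1-\beta)\}$ and $\lambda(1)=p$. Then $\lambda(p)=\rho$.

Consider the binary channel which sends 1 to 0, and sends 0 to 1 with probability $\rho$. It maps the mean $\beta$ to $\rho(1-\beta)$ and fixes $p$. Relative entropy does not increase under a channel, so $\alpha\le\rho(1-\beta)$ and $\lambda\le\rho$. Thus $\alpha\le(1-\beta)\lambda\le p$, which gives the first inequality. At $\beta=1$ that inequality is $D(0)\le D(1)$.

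For $\beta\ge\beta^*$, convexity gives $D((1-\beta)p)\le\beta D(0)=\beta\ln(1/q)\le D(\beta)$, so $\lambda(\beta)=p$. In particular $\lambda$ is continuous on $[p,1]$.

Wherever $\lambda=p$, we have $\Psi=\beta\ln(1/q)$, and the second inequality holds. Every maximal interval on which $\lambda>p$ ends at a point $\beta\le\beta^*$ where $\lambda=p$. So it remains to show that $\Psi(\beta,\lambda(\beta))$ is nondecreasing on such an interval.

In its interior, $0<\alpha<p$ and $D(\alpha)=D(\beta)$, so $\alpha'=D'(\beta)/D'(\alpha)$. We claim that $\alpha'\ge-1$. Let $y$ be the inverse function of $D'$. Then

$$y'(s)=\frac{pq}{(qe^{-s/2}+pe^{s/2})^2},\qquad D(y(\pm u))=\int_0^us\,y'(\pm s)\,ds\quad(u\ge0).$$

Since $p<q$, we have $y'(-s)\le y'(s)$ for $s\ge0$. With $u=D'(\beta)$, this gives $D(y(-u))\le D(\beta)$. Hence $\alpha\le y(-u)$ and $D'(\alpha)\le-u$, which proves the claim.

Finally, $D'(\lambda)=\ln\frac\lambda{\rho(1-\lambda)}\ge0$, and differentiation gives

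$$\frac d{d\beta}\Psi(\beta,\lambda(\beta))=-\ln(1-\lambda)+\alpha'D'(\lambda)\ \ge\ \ln\frac\rho\lambda\ \ge\ 0.\qquad ■$$
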